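# Tight Training Sample Sizes for Localizing Product-Form Plumes Using Surrounding Sensors With Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract -** We determine, up to constant factors, how many laboratory experiments are needed to localize the source of a product-form plume when the sensor error distributions are unknown. The $n\ge3$ sensors are the vertices of a convex polygon around the monitoring region, and each is read at $k$ times. The logarithm of the injection term is a polynomial with $q\le k$ unknown coefficients, and the plume parameters are uniformly distributed. Each sensor responds only to its own intensity. Errors are independent across time but may be arbitrarily correlated across sensors. The reported region must miss the source with probability at most $\epsilon$, with confidence $1-\delta$, and it must be small when the noise is small. For small $\epsilon$ and $\delta$, the optimal sample size has order
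$$\epsilon^{-1/\kappa}\ln(1/\delta),\qquad \kappa=\min\{k,\;n+q-3,\;q+2\}.$$
More generally, when noise is shared only within known groups of sensors, a linear program gives the exponent. The lower bounds allow adaptive experiments. No number or placement of sensors improves on $\epsilon^{-1/(q+2)}$, and five surrounding sensors read $q+2$ times attain this rate.

**Keywords:** Sensor network, plume identification, difference triangulation, training, sample size, lower bound.

## 1 Introduction

A network that monitors chemical or radiological releases should report a region that very rarely misses the source. Such a guarantee must be earned by testing, since sensor errors are seldom known and are often correlated. Test releases are hazardous, so Rao [1] proposed exposing the sensors in a laboratory to intensities computed from the plume equation. The measurements set the precision of the Difference Triangulation Method (DTM). For three sensors, [1] gives a sample size of order $\epsilon^{-2}\ln(1/(\epsilon\delta))$, and it raises the case of more sensors for further study.

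The tolerance limits of Wilks [2] reduce this sample size to $\epsilon^{-1}\ln(1/\delta)$. The same order governs conformal prediction [3], which now underlies distribution-free source localization [4, 5]. These methods treat the network as a black box.

Component tests can certify smaller probabilities than system tests when components fail independently, as in Buehler's limits for a product [6, 7]. However, Eckhardt and Lee [8] showed that a common input makes even independently built components fail together. Accordingly, the bounds of Bishop and Povyakalo [9], which assume no independence, again require order $\epsilon^{-1}\ln(1/\delta)$ tests.

A plume network lies between these cases. All readings are driven by one plume, but each sees only one scalar function of its parameters. We show that this structure fixes the sample size, under the assumptions listed in the abstract.

(i) With one reading per sensor and arbitrary correlations, the order $\epsilon^{-1}\ln(1/\delta)$ is optimal for every $n$.

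(ii) Redundancy beats that order by a power of $\epsilon$. For the explosion model of [1] with $k\ge4$, three, four and five sensors need orders $\epsilon^{-1/2}$, $\epsilon^{-1/3}$ and $\epsilon^{-1/4}$ at fixed $\delta$.

(iii) The gain stops at the number of plume parameters, $q+2$. For the explosion model, no network improves on $\epsilon^{-1/4}$.

We know of no earlier determination of these exponents. Several ingredients are classical. Our region is a fault-tolerant fusion rule in the manner of Marzullo [10]. Its analysis combines Wilks's argument, Finner's inequality [11], and the interpolation between bases used for rank-one Brascamp–Lieb inequalities [12]. Building extremal examples from a dual linear program follows Friedgut and Kahn [13]. Hiding a perturbation in an unsampled set is standard in distribution-free inference [14].

Section 2 describes the plume model and its geometry. Section 3 gives the training method and the matching lower bounds. Section 4 evaluates the results in examples.

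## 2 Difference Triangulation With Redundant Sensors

The intensity at distance $r$ from the source $s$ at time $\tau$ is $A(\tau)e^{-r}$. The source lies in a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior. Sensor $i$ is located at $S_i$, and $r_i(s)=|s-S_i|$. Except in Theorem 8, the sensors *surround* $\Omega$: they are the $n\ge3$ vertices of a convex polygon $\Pi$ whose interior contains $\Omega$.

All sensors are read at distinct times $\tau_1,\dots,\tau_k$, after the plume has reached them. We call these readings *snapshots*. We assume that $\ln A$ is a polynomial of degree less than $q$, where $1\le q\le k$. Thus $q=1$ is constant injection, and $q=2$ is the explosion model $A(\tau)=be^{-a\tau}$. The case $k=q=1$ is a single snapshot of unknown strength, as used by DTM in [1].

Put $u_t=\ln A(\tau_t)$ and $u=(u_1,\dots,u_q)$. By polynomial interpolation, any $q$ of the numbers $u_1,\dots,u_k$ are linear coordinates for $u$. Adding a constant to every coordinate of $u$ adds it to every $u_t$. Hence each $u_t-u_1$ is a linear combination of $u_2-u_1,\dots,u_q-u_1$.

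The plume $\theta=(s,u)$ has the uniform distribution $\pi$ on $\Theta=\Omega\times U$, where $U\subset\mathbb R^q$ is compact and convex with nonempty interior. The logarithmic intensity, or *level*, at sensor $i$ in snapshot $t$ is
$$y_{it}(\theta)=u_t-r_i(s).$$
Fix a compact interval $J$ that contains all these levels.

DTM recovers $s$ from the differences $y_{jt}-y_{it}=r_i(s)-r_j(s)$. The uniqueness of this recovery is studied in [15, 16]. We prove the form that we need.

**Lemma 1** *For any three sensors $a,b,c$, the map $s\mapsto(r_a-r_c,\,r_b-r_c)$ is injective on the interior of $\Pi$ and has nonzero Jacobian there. Consequently, there is a constant $K_0$ such that, for every triple and all $s,s'\in\Omega$,*
$$|s-s'|\le K_0\max_{i,j\in\{a,b,c\}}|(r_i-r_j)(s)-(r_i-r_j)(s')|.$$

**Proof** Suppose that $s\ne s'$ have the same image. Then $r_i(s')-r_i(s)$ has a common value $\rho$ for the three sensors. By symmetry we may assume $\rho\ge0$, and the triangle inequality gives $\rho\le|s-s'|$. Put the origin at $s'$. Squaring $|x-s|=|x|-\rho$ shows that each of the three sensor positions $x$ satisfies
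$$h(x):=2x\cdot s-2\rho|x|=|s|^2-\rho^2 .$$
If $\rho=|s|$, the three sensors lie on one ray, which is impossible for vertices of $\Pi$.

Otherwise $h$ has the same positive value at all three. They then lie in the half-plane $x\cdot s>0$, so after relabeling $S_b=\alpha S_a+\beta S_c$ with $\alpha,\beta\ge0$. Since $h(S_b)\ge\alpha h(S_a)+\beta h(S_c)$, we have $\alpha+\beta\le1$. Thus the vertex $S_b$ is a convex combination of $s'$, $S_a$ and $S_c$, a contradiction.

At an interior point the unit vectors $\nabla r_i$ are distinct, because a ray from that point meets the boundary of $\Pi$ only once. Three distinct points of a circle are not collinear, so the Jacobian is nonzero. The inverse map is therefore smooth, and it is Lipschitz on the compact image of $\Omega$. □

Call a set of readings $(i,t)$ *basic* if it consists of at most three readings from one snapshot and at most one from each of $q-1$ other snapshots.

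**Lemma 2** *There is a constant $C_1\ge1$ such that, for every basic set $B$ and all measurable $p_i:J\to[0,1]$,*
$$\int\prod_{(i,t)\in B}p_i(y_{it}(\theta))\,d\pi\le C_1\prod_{(i,t)\in B}\bar p_i ,$$
*where $\bar p_i$ is the mean of $p_i$ over $J$.*

**Proof** Suppose first that $B$ has three readings in snapshot $t_1$ and one in each of $t_2,\dots,t_q$. Use the coordinates $(s,u_{t_1},\dots,u_{t_q})$. By Lemma 1, the first three levels determine $(s,u_{t_1})$, with a Jacobian bounded away from zero. Each remaining level then determines one $u_{t_j}$, and the full Jacobian matrix is block triangular. Hence these $q+2$ levels have a bounded joint density on $J^{q+2}$, which gives the inequality. Every basic set is contained in one of this form, and integrating out coordinates preserves boundedness. □

## 3 Sensor Network Training

We describe correlations by a known family $\mathcal H$ of groups of sensors, which includes all single sensors. Each group $e$ has a noise variable $Z_e$. These variables are independent and uniform on $[0,1]$, and they are drawn afresh in every snapshot and every experiment. At level $y$, sensor $i$ reads
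$$M_i=f_i\big(y,(Z_e)_{e\ni i}\big),$$
and its *error* is $M_i-y$. The *sensor law* $f=(f_1,\dots,f_n)$ is an arbitrary unknown collection of measurable functions. If $\mathcal H$ contains the group of all sensors, the noise may be arbitrarily correlated. If it contains only single sensors, the errors are coupled only through the plume.

An *experiment* exposes some or all of the sensors to chosen levels and records their readings. A *procedure* performs $l$ experiments, possibly randomized and adaptive. It then outputs a rule $R$ that maps the $nk$ field readings $M$ to a region $R(M)\subseteq\Omega$. All rules are assumed measurable. Let
$$P_f(R)=\Pr\{s\notin R(M)\},$$
where the probability is over $\theta\sim\pi$ and the field noise. The procedure is *$(\epsilon,\delta)$-valid* if, for every $f$,
$$\Pr\{P_f(R)>\epsilon\}\le\delta ,$$
where the probability is over training.

This is the guarantee of [1], with the miss probability averaged over plumes. A guarantee for each individual plume would be stronger, so our lower bounds apply to it as well. For a plume distribution with density at most $\Lambda$ relative to $\pi$, our upper bound holds with $\Lambda\epsilon$ in place of $\epsilon$.

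The rule $R\equiv\Omega$ is valid, so some precision must be required. Let $f^\sigma$ be the law whose errors are independent and uniform on $[-\sigma,\sigma]$. A procedure is *$(\sigma,\gamma)$-precise* if, under this one law, $\operatorname{diam}R(M)\le\gamma$ with probability at least $1/2$ over training, plume and field noise. Let $l^*$ be the least sample size of a procedure that is both valid and precise.

Unless stated otherwise, constants depend only on the *configuration*, which consists of the sensor positions, $\Omega$, $U$, $J$, the times and $\mathcal H$.

### 3.1 Training Procedure

The procedure has three steps.

(i) Draw $l$ independent levels uniformly from $J$, and expose all sensors to each level.

(ii) Let $\hat\sigma$ be the largest absolute error observed.

(iii) In the field, report the union of the DTM regions of all triples in all snapshots:
$$R(M)=\bigcup_{t=1}^k\ \bigcup_{|V|=3}\big\{x\in\Omega:\ |r_i(x)-r_j(x)-(M_{jt}-M_{it})|\le2\hat\sigma\ \text{ for all } i,j\in V\big\}.$$

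### 3.2 Performance Analysis

We first state the result for arbitrary correlations. It is a special case of Theorem 4.

**Theorem 3** *Let the sensors surround $\Omega$, and let $\mathcal H$ contain the group of all sensors. There are constants $K\ge1$ and $\gamma_0>0$ such that, for $0<K\sigma\le\gamma\le\gamma_0$, $\delta\le1/64$ and $\epsilon\le\epsilon_0$,*
$$l^*\asymp\epsilon^{-1/\kappa}\ln(1/\delta),\qquad\kappa=\min\{k,\;n+q-3,\;q+2\}.$$
*Here $\epsilon_0>0$ and the implied constants depend only on the configuration and on $\gamma/\sigma$.*

For general $\mathcal H$ and a set $T$ of sensors, let $\nu(T)$ be the maximum of $\sum_{i\in T}x_i$ over $x\ge0$ subject to
$$\sum_{i\in e\cap T}x_i\le k\quad(e\in\mathcal H),\qquad\sum_{i\in T}(x_i-1)^+\le q-1. \tag{1}$$
Define
$$\kappa=\min\Big\{q+2,\ \min_{|T|=n-2}\nu(T)\Big\}. \tag{2}$$

**Theorem 4** *Let the sensors surround $\Omega$, and let $\kappa$ be given by (2). There are constants $C_2,K\ge1$ and $\gamma_0>0$ with the following properties.*

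*(a) For all $\epsilon,\delta\in(0,1)$, the procedure of Section 3.1 is $(\epsilon,\delta)$-valid whenever*
$$l\ge(C_2/\epsilon)^{1/\kappa}\ln(1/\delta).$$
*If all training and field errors are at most $\sigma$ in absolute value, its region has diameter at most $K\sigma$.*

*(b) Let $0<\sigma\le\gamma\le\gamma_0$, $\delta\le1/64$ and $\epsilon\le\epsilon_0$. Every $(\epsilon,\delta)$-valid and $(\sigma,\gamma)$-precise procedure has*
$$l\ge c_0\,\epsilon^{-1/\kappa}\ln(1/\delta).$$
*Here $c_0,\epsilon_0>0$ depend only on the configuration and on $\gamma/\sigma$.*

To deduce Theorem 3, suppose that $\mathcal H$ contains the group of all sensors and $|T|=n-2$. The two constraints in (1) bound $\sum x_i$ by $k$ and by $n+q-3$. A multiple of $(q,1,\dots,1)$ attains the smaller bound.

We use Finner's inequality [11] in the following form. Let the variables $Z_e$ be independent, and let each event $E_i$ depend only on $(Z_e)_{e\ni i}$. If $w_i\ge0$ and $\sum_{i\in e}w_i\le1$ for every $e$, then
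$$\Pr\Big\{\bigcap_iE_i\Big\}\le\prod_i\Pr\{E_i\}^{w_i},\qquad\text{with }0^0=1. \tag{3}$$

**Proof of Theorem 4(a)** Suppose that all errors are at most $\sigma$. Then $\hat\sigma\le\sigma$. For each $x\in R(M)$, the distance differences of some triple at $x$ are within $4\sigma$ of those at $s$. Lemma 1 gives the diameter bound with $K=\max\{1,8K_0\}$.

For validity, put $C_2=C_1\binom n2^k$ and $\mu=(\epsilon/C_2)^{1/\kappa}$. Let $X$ be the largest absolute error in one experiment, and let $\xi$ be the least number with $\Pr\{X>\xi\}\le\mu$. Then $\Pr\{X<\xi\}\le1-\mu$, so
$$\Pr\{\hat\sigma<\xi\}\le(1-\mu)^l\le\delta .$$

Fix a training outcome with $\hat\sigma\ge\xi$. Call a reading *bad* if its absolute error exceeds $\hat\sigma$. Let $p_i(y)$ be the probability that sensor $i$ gives a bad reading at level $y$. Then $\bar p_i\le\mu$ for every $i$.

If any snapshot has three good readings, then $s\in R(M)$. A miss therefore requires sets $T_1,\dots,T_k$, each of size $n-2$, such that every reading $(i,t)$ with $i\in T_t$ is bad. There are $\binom n2^k$ choices of these sets. It suffices to bound the probability of each such event by $C_1\mu^\kappa$.

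For each $t$, scale an optimal solution of (1) for $T_t$ to obtain a feasible vector $x^t$ with sum $\kappa$. Extend it by zero outside $T_t$, and put $w_{it}=x_i^t/k$. By (3) and independence across snapshots, the probability of the event is at most
$$\int\prod_{i,t}p_i(y_{it}(\theta))^{w_{it}}\,d\pi. \tag{4}$$

We next construct a random basic set that contains each reading $(i,t)$ with probability $w_{it}$. Set $\alpha_i^t=\min\{x_i^t,1\}$. If the sum of $\alpha^t$ exceeds $3$, scale it down to have sum $3$. Put $\beta^t=x^t-\alpha^t\ge0$. The sum of $\beta^t$ is either $\sum_i(x^t_i-1)^+$ or $\kappa-3$, so it is at most $q-1$.

Choose an ordered list $t_1,\dots,t_q$ of distinct snapshots uniformly at random. In snapshot $t_1$, select at most three sensors with inclusion probabilities $\alpha_i^{t_1}$. To do this, lay half-open intervals of these lengths end to end in $[0,3)$, and select those containing $Y$, $Y+1$ or $Y+2$, with $Y$ uniform on $[0,1)$. In each snapshot $t_j$ with $j\ge2$, select at most one sensor, taking $i$ with probability $\beta_i^{t_j}/(q-1)$. The resulting set is basic, and it contains $(i,t)$ with probability $(\alpha_i^t+\beta_i^t)/k=w_{it}$.

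Let $\lambda_B$ be the probability of obtaining the set $B$. Then $\sum_B\lambda_B|B|=\sum_{i,t}w_{it}=\kappa$. By Hölder's inequality and Lemma 2, the integral (4) is at most
$$\prod_B\Big(\int\prod_{(i,t)\in B}p_i(y_{it}(\theta))\,d\pi\Big)^{\lambda_B}\le\prod_B\big(C_1\mu^{|B|}\big)^{\lambda_B}=C_1\mu^\kappa .$$
Hence $P_f(R)\le C_2\mu^\kappa=\epsilon$. □

When $\mathcal H$ contains the group of all sensors, (3) is just Hölder's inequality. The upper bound in Theorem 3 therefore covers every joint law of a snapshot in which each sensor's marginal depends only on its own level.

### 3.3 Lower Bounds

We build sensors that usually behave like $f^\sigma$ during training, yet malfunction together on a small cell of plumes. The first lemma reduces the analysis to training under $f^\sigma$.

**Lemma 5** *Let $(f^v)$ be a family of sensor laws. Suppose that, for each choice $y$ of exposed sensors and levels, the distribution of the readings under $f^v$ is at least $e^{-H_v(y)}$ times their distribution under $f^\sigma$, where $H_v\ge0$. Train an $(\epsilon,\delta)$-valid procedure under $f^\sigma$, with $\delta\le1/64$, and let $y^1,y^2,\dots$ be its experiments. Draw $v$ at random, independently of the training. If*
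$$\Pr\{P_{f^v}(R)>\epsilon\}\ge\tfrac1{16}\qquad\text{and}\qquad\Pr\Big\{\sum_jH_v(y^j)>\lambda\Big\}\le\tfrac1{32},$$
*then $\lambda\ge\frac16\ln(1/\delta)$.*

**Proof** With probability at least $1/32$, both $P_{f^v}(R)>\epsilon$ and $\sum_jH_v(y^j)\le\lambda$ hold. Consider the full training record, including the procedure's internal randomness. By induction on the experiments, its distribution under $f^v$ is at least $\exp(-\sum_jH_v(y^j))$ times its distribution under $f^\sigma$. Applying validity to each $f^v$ and averaging over $v$ gives $\delta\ge e^{-\lambda}/32$. Finally, $\ln32\le\frac56\ln(1/\delta)$. □

Given a partition of $\Theta$ into cells, a *random cell* is the cell containing an independent point $\theta_0\sim\pi$.

**Lemma 6** *Partition $\Theta$ into $D$ cells. Let $G\subseteq\Theta$ be a random set with $\mathbb E\,\pi(G)\ge1/8$, and let $Q$ be a random cell, independent of $G$. Then*
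$$\Pr\{\pi(G\cap Q)>1/(16D)\}\ge1/16.$$

**Proof** We have $\Pr\{\theta_0\in G\}\ge1/8$. For each $G$, the cells that violate the inequality contain a part of $G$ of total measure at most $1/16$. □

The next lemma shows that two well-behaved sensors cannot protect a precise rule.

**Lemma 7** *There are constants $\gamma_0>0$ and $K_1\ge1$ with the following property. Let $0<\sigma\le\gamma\le\gamma_0$ and $|T|=n-2$, and put*
$$\omega=K_1\gamma,\qquad\eta=(\sigma/\omega)^{k(n-2)}.$$
*Train a $(\sigma,\gamma)$-precise procedure under $f^\sigma$. Let $F(\theta)$ be the probability that its rule misses the source of $\theta$ when the field errors are independent, uniform on $[-\omega,\omega]$ for sensors in $T$, and uniform on $[-\sigma,\sigma]$ for the other two. Then the set $G=\{F\ge\eta/8\}$ satisfies $\mathbb E\,\pi(G)\ge1/8$.*

**Proof** Let $i,j$ be the sensors outside $T$. Rotate $\nabla(r_i-r_j)$ by a right angle. This vector field is smooth, divergence-free and nonzero in the interior of $\Pi$. Its flow preserves area and $r_i-r_j$. For short times, the displacement of each point of $\Omega$ is bounded above and below by constant multiples of the time. If $\gamma_0$ is small, the flow therefore gives an injective area-preserving map $\psi$ on $\Omega$ with
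$$\gamma<|\psi(s)-s|\le C\gamma .$$

Define
$$\Psi(s,u)=\big(\psi(s),\ u+(r_i(\psi(s))-r_i(s))(1,\dots,1)\big).$$
This map is injective and preserves volume. It preserves all levels of sensors $i$ and $j$, and it changes every other level by at most $2C\gamma$. It moves points by $O(\gamma)$. After decreasing $\gamma_0$, the set $\Theta'=\{\theta\in\Theta:\Psi(\theta)\in\Theta\}$ therefore has $\pi(\Theta')\ge11/12$. Take $K_1=2C+1$.

Let $\phi_0(m|\theta)$ be the density of the field readings under $f^\sigma$, and let $\phi_1(m|\theta)$ be their density under the errors in the statement. Since $\omega\ge2C\gamma+\sigma$, for $\theta\in\Theta'$ we have
$$\min\{\phi_1(m|\theta),\ \phi_1(m|\Psi(\theta))\}\ge\eta\,\phi_0(m|\theta).$$
A region of diameter at most $\gamma$ misses $s$ or $\psi(s)$. Hence
$$F(\theta)+F(\Psi(\theta))\ge\eta\,a(\theta),\qquad a(\theta)=\int\mathbf 1\{\operatorname{diam}R(m)\le\gamma\}\,\phi_0(m|\theta)\,dm .$$

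Precision means $\mathbb E\,a(\theta)\ge1/2$ over training and $\theta\sim\pi$. So $a(\theta)\ge1/4$ with probability at least $1/3$. With probability at least $1/4$, we also have $\theta\in\Theta'$. On that event, $\theta\in G$ or $\Psi(\theta)\in G$. Since $\Psi$ is injective and preserves volume, $2\,\mathbb E\,\pi(G)\ge1/4$. □

**Proof of Theorem 4(b)** Let $\mu\in(0,1]$, to be chosen below. The constant $C$ may change from line to line.

*Step 1: the partition.* We find a set $T$ of $n-2$ sensors, weights $z_e\ge0$, and a partition of $\Theta$ into $D$ cells with two properties. Writing $z(i)=\sum_{e\ni i}z_e$ and $|z|=\sum_ez_e$, the first is
$$D\le C\mu^{k|z|-\kappa}. \tag{5}$$
The second is that, for all $i\in T$ and all $t$,
$$y_{it}\text{ varies by at most }C\mu^{1-z(i)}\text{ on each cell.} \tag{6}$$

If $\kappa=q+2$, take any $T$, take $z=0$, and partition by a grid of cubes of side $\mu$.

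Otherwise choose $T$ with $\nu(T)=\kappa$. Write (1) as a linear program in $x=\alpha+\beta$, with $0\le\alpha_i\le1$, $\beta_i\ge0$ and $\sum\beta_i\le q-1$. Duality gives nonnegative $z_e$, $b_i$ and $g$ such that
$$k|z|+\sum_{i\in T}b_i+(q-1)g=\kappa,\qquad b_i\ge1-z(i),\qquad g\ge1-z(i)\quad(i\in T).$$
Partition $\Theta$ according to the integers
$$\lfloor y_{i1}/\mu^{b_i}\rfloor\quad(i\in T),\qquad\lfloor(u_j-u_1)/\mu^{g}\rfloor\quad(2\le j\le q).$$
Counting their possible values gives (5). Since $y_{it}=y_{i1}+(u_t-u_1)$, this level varies by at most $\mu^{b_i}+C\mu^g$ on a cell, which gives (6).

*Step 2: the faulty sensors.* For a cell $Q$, let $W_{it}(Q)$ be the smallest closed interval containing $y_{it}(Q)$, and put $W_i(Q)=\bigcup_tW_{it}(Q)$. We define a law $f^Q$ as follows.

Each group $e$ has a switch that is on with probability $\mu^{z_e}$. Each sensor has a private switch that is on with probability $1/(2n)$. A sensor $i\in T$ *malfunctions* when its level is in $W_i(Q)$, its private switch is on, and the switches of all its groups are on. Its error is then uniform on $[-\omega,\omega]$. In all other cases a sensor's error is uniform on $[-\sigma,\sigma]$.

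The switches and the uniform variables that generate the errors are all independent. They can be generated from the $Z_e$, so $f^Q$ is an admissible law.

*Step 3: the faults are hard to detect.* In an experiment $y$, the probability of some malfunction is at most
$$h_Q(y)=\frac1{2n}\sum_{i\in T\text{ exposed}}\mu^{z(i)}\,\mathbf 1\{y_i\in W_i(Q)\}\le\frac12 .$$
Given no malfunction, the readings follow $f^\sigma$. Since $1-h\ge4^{-h}$ on $[0,1/2]$, we may take $H_Q=h_Q\ln4$ in Lemma 5.

Let $Q$ be a random cell. By (6), the event $y_i\in W_i(Q)$ forces $|y_i-y_{it}(\theta_0)|\le C\mu^{1-z(i)}$ for some $t$. Each $y_{it}(\theta_0)$ has bounded density, so this event has probability at most $C\mu^{1-z(i)}$. Hence $\mathbb E\,H_Q(y)\le C\mu$ for every $y$.

The experiments chosen under $f^\sigma$ are independent of $Q$. By Markov's inequality, the second condition of Lemma 5 holds with $\lambda=32Cl\mu$.

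*Step 4: the faults cause misses.* Let the plume lie in $Q$. With probability at least $(2n)^{-kn}\mu^{k|z|}$, all sensors of $T$ malfunction in all snapshots. Given this event, the errors are those of Lemma 7. Therefore
$$P_{f^Q}(R)\ge(2n)^{-kn}\mu^{k|z|}\,\frac\eta8\,\pi(G\cap Q).$$
By Lemmas 6 and 7 and by (5), with probability at least $1/16$ the right side exceeds $\epsilon_0\mu^\kappa$. Here $\epsilon_0>0$ depends only on the configuration and on $\gamma/\sigma$.

For $\epsilon\le\epsilon_0$, choose $\mu=(\epsilon/\epsilon_0)^{1/\kappa}$. Lemma 5 gives $32Cl\mu\ge\frac16\ln(1/\delta)$, which is the claim. □

The constants in Theorem 4 depend on the network. Our last theorem shows that a very large network cannot evade the bound $q+2$ through these constants. It counts *exposures*, each of which is one sensor at one level.

**Theorem 8** *Let $n\ge2$ sensors be placed anywhere in the plane, let $\mathcal H$ be arbitrary, and let $\sigma\ge0$. Suppose that an $(\epsilon,\delta)$-valid procedure makes at most $N$ exposures. Suppose also that, under $f^\sigma$, its region has at most half the area of $\Omega$ with probability at least $1/2$. If $\delta\le1/64$ and $\epsilon\le\epsilon_1$, then*
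$$N\ge c_1\,\epsilon^{-1/(q+2)}\max\Big\{1,\ \frac{\ln(1/\delta)}{\ln n}\Big\}.$$
*The constants $c_1,\epsilon_1>0$ depend only on $\Omega$, $U$ and the snapshot times.*

**Proof** All constants in this proof depend only on $\Omega$, $U$ and the times. Partition $\Theta$ by cubes of side $\mu\le1$, so that $D\le C\mu^{-(q+2)}$. Every $r_i$ is 1-Lipschitz, so the intervals $W_{it}(Q)$ defined above have length at most $L\mu$ for a constant $L$.

Let $v=(Q,\theta_1)$ consist of a random cell and an independent decoy plume $\theta_1\sim\pi$. Define $f^v$ as follows. Suppose that the level of sensor $i$ lies in $W_{it}(Q)$, and take the least such $t$. With private probability $1-1/n$, the sensor responds as $f^\sigma$ would respond to the level $y_{it}(\theta_1)$. In all other cases it follows $f^\sigma$ at its true level.

Call an exposure of sensor $i$ a *hit* if its level lies in $W_i(Q)$. We may take $H_v$ to be $\ln n$ times the number of hits in the experiment. Conditioning on the source shows that the density of $y_{it}(\theta_0)$ is bounded independently of $S_i$. So the expected total number of hits is at most $CN\mu$. This number is an integer, and the second condition of Lemma 5 therefore holds with
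$$\lambda=\lfloor32CN\mu\rfloor\ln n .$$

Let $M'$ be field readings of $\theta_1$ under $f^\sigma$, and put
$$F(\theta)=\Pr\{s\notin R(M')\mid R,\theta_1\}.$$
For an independent $\theta\sim\pi$, the area assumption gives $\mathbb E\,F(\theta)\ge1/4$. Hence $\Pr\{F(\theta)\ge1/10\}\ge1/6$.

If $q\ge2$, let $\Theta''$ be the set of plumes with $|u_t-u_{t'}|>2L\mu$ for all $t\ne t'$. These differences are nonzero linear functions of $u$, so $\pi(\Theta'')\ge23/24$ for small $\mu$. If $q=1$, put $\Theta''=\Theta$. In both cases $G=\Theta''\cap\{F\ge1/10\}$ has $\mathbb E\,\pi(G)\ge1/8$.

Suppose that $Q$ meets $G$. If $q\ge2$, the $k$ intervals of each sensor are disjoint. If $q=1$, the levels do not depend on $t$. In either case, for a plume in $Q$, all $nk$ readings are replaced by the corresponding readings of $\theta_1$ with probability $(1-1/n)^{nk}\ge4^{-k}$. Thus
$$P_{f^v}(R)\ge4^{-k}\,\pi(G\cap Q)/10 .$$
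By Lemma 6, with probability at least $1/16$ this exceeds $c\mu^{q+2}$ for a constant $c>0$.

Choose $\mu=(\epsilon/c)^{1/(q+2)}$, which is small enough when $\epsilon\le\epsilon_1$. Lemma 5 gives
$$\lfloor32CN\mu\rfloor\ge\frac{\ln(1/\delta)}{6\ln n}.$$
The left side is a positive integer, so it is also at least $1$. □

## 4 Numerical Examples

Table 1 lists the optimal order of $l^*$ at fixed $\delta$. Its last row follows from (2), since $x=(1,\dots,1)$ is optimal in that case.

| Noise | Plume and snapshots | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| Arbitrarily correlated | $k=q=1$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Arbitrarily correlated | constant injection, $k\ge3$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ |
| Arbitrarily correlated | explosion, $k\ge4$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ | $\epsilon^{-1/4}$ |
| Independent | $k=q=1$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ |

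Table 1: Optimal training sample sizes for surrounding sensors.

Partially shared noise produces fractional values of $\kappa$. Let $k=q=1$, and let every $r$ sensors form a group, where $r\le n-2$. Averaging the constraints (1) gives $\nu(T)\le(n-2)/r$, and $x_i=1/r$ attains this bound. Hence every rational number in $[1,3]$ occurs as $\kappa$.

The lower bound may need shared noise and narrow intensity windows at the same time. Consider an explosion with $k=2$, observed by five sensors on a ring in which adjacent pairs share noise. For three consecutive sensors, (1) implies
$$x_1+x_2\le2,\qquad x_2+x_3\le2,\qquad x_1+x_3\le3 .$$
The point $(3/2,1/2,3/2)$ is feasible, so $\nu=7/2$. The other triples have $\nu=4$, so $l^*\asymp\epsilon^{-2/7}\ln(1/\delta)$. Dual solutions that use only switches ($b=0$, $g=0$) or only windows ($z=0$) have value at least $4$, and would give only $\epsilon^{-1/4}$.

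Finally, we compute a sample size for three arbitrarily correlated sensors on an equilateral triangle of unit side, with two snapshots of an explosion. Let $u_1\in[0,5]$ and $u_1-u_2\in[0,2]$. Then $U$ has area $10$, and we may take $J=[-3,5]$. A miss needs a bad reading in each snapshot. Conditioning on $s$ and integrating over $u$ gives
$$P_f(R)\le(3\cdot8\mu)^2/10=57.6\,\mu^2$$
whenever all $\bar p_i\le\mu$. For $\epsilon=10^{-6}$ and $\delta=0.01$, it follows that $35{,}000$ experiments suffice. Wilks's bound requires about $4.6\times10^6$, and Corollary 2 of [1] about $8.9\times10^{15}$.

## 5 Conclusions

For surrounding sensors and uniformly distributed product-form plumes, we determined the order of the training sample size for every pattern of shared noise that is independent across time. Redundancy lowers the sample size below that of black-box calibration until $\kappa$ reaches the number of plume parameters. Five sensors read $q+2$ times reach this limit under arbitrary spatial correlations. At fixed $\delta$ and small $\epsilon$, no other network reduces their number of exposures by more than a constant factor.

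We have not optimized the constants, and our bounds do not give their sharp dependence on $\gamma/\sigma$. When $\kappa<q+2$, the matching lower bound uses $\sigma>0$. The exponent remains open in that range if precision is required only for error-free sensors. It would also be useful to treat noise that persists between snapshots, and sources outside the sensor polygon, where triples can be ambiguous [16].
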